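\documentclass[onecolumn, draftcls]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}

\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\ba}{\mathbf a}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}

\begin{document}

\title{A Short Regret Analysis for Heterogeneous Multi-Player Bandits Under Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the policy of Magesh and Veeravalli for multi-player multi-armed bandits with player-dependent rewards and an adversary that jams arms. Their main theorem bounds its regret over a horizon $T$ by $O(\log^{1+\delta}T+W)$, where $W$ counts the rounds with an attack. The original proof uses perturbed Markov chains, resistance trees and a concentration bound based on mixing times. We give a short proof, for the same policy, that uses one explicit potential function and the Azuma--Hoeffding inequality. Since no stationary distribution is involved, the adversary may adapt to the entire history. The original paper states its assumption on the attacks in two different forms, and we treat both. The weaker form requires one input of the policy to be small, and we show by example that this requirement cannot be dropped.
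\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit (MAB), a learner repeatedly chooses among arms with unknown mean rewards, and the best achievable regret grows logarithmically with the horizon \cite{lairob}. In the \emph{multi-player} version, which models users sharing wireless channels, several learners choose at once, and those who \emph{collide} on an arm earn nothing. When the means differ across players, the players must find a maximum-weight matching although each can learn only its own weights.

One approach to this problem uses the content/discontent dynamics of Marden, Young and Pao \cite{marden}, which spend most of their time at the action profile of largest total utility. The work in \cite{menon} adds one-bit messages to these dynamics, and the work in \cite{ramesh} allows disturbances in the payoffs. The works in \cite{got} and \cite{mv22} place the dynamics between an exploration phase and an exploitation phase, and obtain nearly logarithmic regret for heterogeneous bandits.

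Adversarial collisions are studied in \cite{mahesh} for homogeneous rewards. For heterogeneous rewards, Magesh and Veeravalli \cite{mv} give a policy with regret $O(\log^{1+\delta}T+W)$, where $W$ is the number of attacked rounds. Their proof classifies the recurrence classes of an unperturbed chain, estimates nine types of resistance, and rearranges spanning trees in order to apply Young's theorem \cite{young}. It then passes from the stationary distribution to finite time through the Markov chain Chernoff bound of \cite{chung}. We know of no other proof. The recent analysis of related dynamics with a deviating player in \cite{shah} also uses resistance trees. The work in \cite{sayin} has an elementary analysis, but for a different one-bit rule, whose rounds are independent and face no attacks.

\textbf{Our Contributions: } We prove the regret bound of \cite{mv} without changing the policy. We write down a bounded potential that, in expectation, falls in every round that starts away from the optimal matching and rises only slightly in the other rounds. The increments telescope, so most rounds are spent at the optimal matching. The only external result we use is the Azuma--Hoeffding inequality. Deducing occupation bounds from drift is a classical idea \cite{hajek}, and our last step is the martingale argument of \cite{glynn}, with an explicit inequality in place of Poisson's equation. The cost that we assign to a state is the familiar resistance of reaching it from discontent \cite{marden}. The new ingredient is the potential.

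\section{System Model}\label{sec:model}

There are $K$ players and $M\ge2$ arms, with $K\le M$. In round $t$ the players pull the arms $\ba_t=[a_{t,1},\dots,a_{t,K}]$, and the adversary chooses $\mathbf w_t\in\{0,1\}^M$, where $w_{t,m}=1$ means that arm $m$ is attacked. A player whose arm is attacked or shared receives zero. Otherwise, player $k$ on arm $m$ receives an independent draw from a distribution with mean $\mu_k(m)$. As in \cite{mv}, these distributions have support $[0,1]$, and a zero reward always indicates a collision or an attack. We use only that the draws lie in $(0,1]$ and that $\mu_k(m)<1$. The players know their indices, see their own rewards, and can broadcast single bits that are not jammed.

A \emph{partial matching} assigns distinct arms to a possibly empty subset of the players, and its \emph{value} is the sum of the corresponding means. It is a \emph{matching} if it covers all players. The matching $\ba^*$ of largest value $J_1$ is assumed to be unique. Let $J_2$ be the largest value of any other partial matching. Since the means are positive and every partial matching extends to a matching, $J_2<J_1$.\footnote{For $K<M$, as assumed in \cite{mv}, $J_2$ is the value of the second best matching, because a partial matching that omits a player has at least two extensions.} Define
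\begin{equation}
\gamma=\frac{J_1-J_2}{5},\qquad
\eta=\min\Big\{\frac{\gamma}{K},\ \frac{1-\max_{k,m}\mu_k(m)}{2}\Big\}.
\end{equation}
The regret $R(T)$ is $TJ_1$ minus the expected total reward in the first $T$ rounds, and $W$ is the number of those rounds with $\mathbf w_t\ne\mathbf 0$.

Let $\cF_t$ be the full history before round $t$, and write $E_t=E[\,\cdot\mid\cF_t]$. When choosing $\mathbf w_t$, the adversary may know $\cF_t$ and even $\ba_t$, but not the reward draws and coin tosses that follow. We assume that, for some $\rho>0$,
\begin{equation}\label{eq:arm}
P\{w_{t,m}=0\mid\cF_t,\ba_t\}\ge\rho\qquad\text{for all $t$ and $m$}.
\end{equation}
This is the assumption of \cite[Section II]{mv}. The abstract of \cite{mv} states, and its proof uses, the stronger assumption
\begin{equation}\label{eq:joint}
P\{\mathbf w_t=\mathbf 0\mid\cF_t,\ba_t\}\ge\rho\qquad\text{for all $t$}.
\end{equation}
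The conditioning and the uniformity in $t$ are implicit in \cite{mv}, which treats each matching phase as a time-homogeneous Markov chain. Appendix~\ref{apdx:model} explains why they are needed.

\section{Algorithm}

Algorithms~\ref{alg:main} and~\ref{alg:matching} restate the policy of \cite{mv}. Its inputs are $\delta>0$, $\epsilon\in(0,1)$, $\kappa>M$, $\beta\in(0,\kappa)$ and positive integers $T_0,c_2,c_3$. Let $I_\ell=\{\lceil\ell/2\rceil,\dots,\ell\}$.

\begin{algorithm}[ht]
\caption{Epoch $\ell=1,2,\dots$ of the policy of \cite{mv}, for player $k$}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Exploration phase:} For $j=1,\dots,M$, pull arm $k+j-1$ (modulo $M$) until every player has signaled that it has collected $\lceil T_0\ell^\delta\rceil$ nonzero rewards in this stage. Let $\hat\mu_k(m)$ be the average of the nonzero exploration rewards from arm $m$ in all epochs so far.
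\STATE \textbf{Matching phase:} Start discontent and run Algorithm~\ref{alg:matching} for $\tau_\ell=\lceil c_2\ell^\delta\rceil$ rounds. In each round begun content, record one vote for the arm pulled.
\STATE \textbf{Exploitation phase:} For $c_32^\ell$ rounds, pull an arm that has the most votes over the epochs in $I_\ell$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{One round of the matching phase, for player $k$}
\label{alg:matching}
\begin{algorithmic}
\STATE The player has a baseline arm $\bar a_k$, a baseline utility $\bar u_k$ and a mood, content or discontent.
\STATE \textbullet~\textbf{Action:} If discontent, pull a uniformly random arm. If content, pull $\bar a_k$ with probability $1-\epsilon^\kappa$, and otherwise \emph{experiment} with a uniformly random other arm.
\STATE \textbullet~\textbf{Update:} If content and not experimenting, change nothing. Otherwise, let $\bar a_k$ be the arm pulled, and let $\bar u_k=\hat\mu_k(\bar a_k)$ if the reward was nonzero and $\bar u_k=0$ if not. Then \emph{accept} (become content) with probability $\epsilon^{1-\bar u_k}$, and otherwise become discontent.
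\STATE \textbullet~\textbf{Synchronization:} Broadcast the updated mood. If content while some player is discontent, stay content with probability $\epsilon^\beta$, and otherwise become discontent.
\end{algorithmic}
\end{algorithm}

All coin tosses are independent. The pseudocode in \cite{mv} indexes the broadcast mood by the start of the round, while the analysis there uses the updated mood. We follow the analysis, and return to the other reading in Appendix~\ref{apdx:model}.

\section{Main Result}\label{sec:main}

The following is \cite[Theorem 1]{mv} with its hypotheses written out. The requirement that $\epsilon$ be small is imposed there in the proof of Lemma~1.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, suppose that either
\begin{enumerate}
\item[(i)] the attacks satisfy \eqref{eq:joint}, and $\beta\in(0,\kappa)$ is arbitrary; or
\item[(ii)] the attacks satisfy \eqref{eq:arm}, and $0<\beta\le\gamma/K^2$.
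\end{enumerate}
Then, for every $\delta>0$ and every sufficiently small $\epsilon$, Algorithm~\ref{alg:main} has regret
\[
R(T)\le K\,E[W]+O(\log^{1+\delta}T).
\]
The threshold for $\epsilon$ and the implied constant do not depend on $T$, and depend on the adversary only through $\rho$.
\end{theorem}

\begin{proof}
Let $F^\ell$ be the event that the profile exploited in epoch $\ell$ is not $\ba^*$. Lemma~\ref{lem:success} below gives $P(F^\ell)=O(e^{-\lambda\ell^{1+\delta}})$ for some $\lambda>0$.

At most $L=1+\log_2T$ epochs begin by time $T$, and each round contributes at most $K$ to the regret. Exploring players never collide, so the exploration phase of epoch $\ell$ has at most $M\lceil T_0\ell^\delta\rceil$ attack-free rounds. An attack-free exploitation round contributes nothing unless $F^\ell$ occurs. Hence
\[
\frac{R(T)}{K}\le E[W]+\sum_{\ell\le L}\big(M\lceil T_0\ell^\delta\rceil+\tau_\ell\big)+\sum_{\ell\ge1}c_32^\ell P(F^\ell).
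\]
The first sum is $O(\log^{1+\delta}T)$, and the second converges.
\end{proof}

Matching rounds are charged in full, so, as in \cite{mv}, attacks in those rounds may be left out of $W$.

\section{Matching Phase}\label{sec:matching}

Call an epoch \emph{accurate} if its estimates satisfy $|\hat\mu_k(m)-\mu_k(m)|\le\eta$ for all $k$ and $m$. Fix a matching round $t$ in an accurate epoch. Let $z$, $y$ and $z'$ be the joint state of the players at the start of the round, after the update, and after synchronization, respectively. Throughout, $\epsilon$ is sufficiently small in terms of $K,M,\rho,\beta,\kappa,\gamma,\eta$ only.

We divide the states into four sets:
\begin{itemize}
\item $\cO$ (optimal): all players are content, with baseline profile $\ba^*$;
\item $\cB$ (bad): all players are content, with another baseline profile;
\item $\cD$: all players are discontent;
\item $\cX$ (mixed): both moods are present.
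\end{itemize}
The \emph{cost} of a state is $c(z)=\sum_{k\text{ content}}(1-\bar u_k)$. Put $b=K-J_2-\gamma\in(0,K)$ and $d_k=1-\hat\mu_k(a_k^*)$. By accuracy, the cost of accepting $\ba^*$ in an attack-free round is
\begin{equation}\label{eq:cheap}
\sum_kd_k\le K-J_1+\gamma=b-3\gamma .
\end{equation}
Bad states are more expensive.

\begin{lemma}\label{lem:cost}
Every state in $\cB$ that occurs in the phase has cost at least $b$.
\end{lemma}

The potential has two parts. The first measures the risk of ending up in $\cB$, through the part of the cost $b$ that is still unpaid:
\begin{equation}
\psi(z)=\min\{1,\epsilon^{\,b-c(z)}\},\qquad
\phi(z)=\begin{cases}0,&z\in\cO\cup\cD,\\ 1,&z\in\cB,\\ 2^{K+1}\psi(z),&z\in\cX.\end{cases}
\end{equation}
Note that $\psi$ is nondecreasing in the cost, and that $\psi\ge\epsilon^b$, with equality on $\cD$.

The second part measures the chance of reaching $\cO$. Let $\alpha=\rho/(2M^K)$.
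\begin{itemize}
\item In case (i), let $g=1$ on $\cO$, $g=\alpha\epsilon^{\sum_kd_k}$ on $\cD$, and $g=0$ elsewhere.
\item In case (ii), let $p_k=\alpha\epsilon^{d_k+K\beta}$. Let $g(z)=\prod_{k\text{ discontent}}p_k$ if every content player $k$ has $\bar a_k=a_k^*$, and $g(z)=0$ otherwise.
\end{itemize}
In both cases $0\le g\le1$ and $g=1$ on $\cO$, and \eqref{eq:cheap} gives
\begin{equation}\label{eq:gD}
g\ge\alpha^K\epsilon^{\,b-2\gamma}\quad\text{on }\cD .
\end{equation}

\begin{lemma}\label{lem:step}
If $z\in\cD\cup\cX$, then $E_t[\phi(z')]\le2^K\psi(z)$ and $E_t[g(z')]\ge2g(z)$.
\end{lemma}

The potential is
\begin{equation}
V=\phi+\epsilon^\gamma(1-g),\qquad 0\le V\le H:=2^{K+1}+1 .
\end{equation}
Let $q=1-(1-\epsilon^\kappa)^K\le K\epsilon^\kappa$ be the probability that someone experiments when all players are content.

\begin{lemma}\label{lem:drift}
In every matching round of an accurate epoch,
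\[
E_t[V(z')]-V(z)\le q\Big(\ind{z\in\cO}-\frac34\Big).
\]
\end{lemma}

Since $V$ is bounded, the fraction of rounds spent in $\cO$ cannot stay much below $3/4$. This gives the bound used in Section~\ref{sec:main}.

\begin{lemma}\label{lem:success}
There is a $\lambda>0$ such that $P(F^\ell)=O(e^{-\lambda\ell^{1+\delta}})$ as $\ell\to\infty$.
\end{lemma}

Appendix~\ref{apdx:exploration} shows that inaccurate epochs are rare, and Appendix~\ref{apdx:proofs} proves the four lemmas. Appendix~\ref{apdx:model} is not needed for Theorem~\ref{thm:main}.

\appendices

\section{Exploration Phase}\label{apdx:exploration}

We use the Azuma--Hoeffding inequality \cite{hoeffding,azuma} in the following form. If $\xi_1,\dots,\xi_N$ are adapted to a filtration, $|\xi_n|\le B$, and each $\xi_n$ has conditional mean at least $\nu$ given the past, then, for $s>0$,
\begin{equation}\label{eq:azuma}
P\Big\{\sum_{n=1}^N\xi_n\le(\nu-s)N\Big\}\le e^{-Ns^2/(2B^2)}.
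\end{equation}

\begin{lemma}\label{lem:exploration}
There is a $\lambda>0$ such that the probability that some epoch in $I_\ell$ is inaccurate is $O(e^{-\lambda\ell^{1+\delta}})$.
\end{lemma}

\begin{proof}
By \eqref{eq:arm}, every exploration phase ends almost surely. Attacks are chosen before rewards are drawn, so the successive nonzero exploration rewards of player $k$ on arm $m$ are i.i.d.\ with mean $\mu_k(m)$. In any epoch of $I_\ell$, the estimate $\hat\mu_k(m)$ is the average of the first $n$ of them, for some $n\ge n_\ell:=(\ell/2)^{1+\delta}/(1+\delta)$. Apply \eqref{eq:azuma} to both tails and take a union bound over $k$, $m$ and $n$. The probability in question is at most $2KM\sum_{n\ge n_\ell}e^{-n\eta^2/2}$, which has the required order.
\end{proof}

\section{Proof of Lemmas}\label{apdx:proofs}

We use the following property of synchronization twice.
\begin{equation}\label{eq:sync}
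\text{Given }y\in\cD\cup\cX,\text{ we have }z'\in\cX\text{ with probability at most }K\epsilon^\beta,\text{ and }z'\in\cD\text{ otherwise.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
We claim that the content players with $\bar u_k>0$ always have distinct baseline arms. Initially there are no such players, and synchronization only removes them. After an update, each baseline arm is the arm just pulled. If two such players then share a baseline arm, they have just collided. Neither has reset its utility, since it would have recorded zero. So both were already such players, with that baseline arm, before the round. The claim follows by induction.

In a state of $\cB$, these players therefore form a partial matching other than $\ba^*$. By accuracy $\sum_k\bar u_k\le J_2+\gamma$, so the cost is at least $b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Given $\cF_t$ and the actions, attacks and rewards of the round, $\epsilon^{-c(y)}$ is a product of independent factors, one for each player. A player that changes nothing keeps its factor from $\epsilon^{-c(z)}$. Any other player had a factor of at least $1$. If its new utility is $u$, its new factor has mean $\epsilon^{1-u}\epsilon^{-(1-u)}+(1-\epsilon^{1-u})\le2$. Hence $E_t[\epsilon^{-c(y)}]\le2^K\epsilon^{-c(z)}$, and
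\[
E_t[\psi(y)]\le\min\{1,2^K\epsilon^{\,b-c(z)}\}\le2^K\psi(z).
\]
If all players are content in $y$, then $z'=y$, and $\phi(z')\le\psi(y)$ by Lemma~\ref{lem:cost}. Otherwise, \eqref{eq:sync} and $c(z')\le c(y)$ give
\[
E_t[\phi(z')\mid y]\le K\epsilon^\beta\,2^{K+1}\psi(y)\le\psi(y).
\]
This proves the first inequality.

For the second, we may assume $g(z)>0$. Then every content player $k$ has baseline $a_k^*$, so $\ba_t=\ba^*$ with probability at least $M^{-K}$.

In case (i), $z\in\cD$. With probability at least $M^{-K}\rho\,\epsilon^{\sum_kd_k}=2g(z)$, the players pull $\ba^*$, no arm is attacked, and everyone accepts. On this event $g(z')=1$.

In case (ii), fix a discontent player $j$. With probability at least $M^{-K}\rho\,\epsilon^{d_j}\epsilon^{K\beta}=2p_j$, the players pull $\ba^*$, arm $a_j^*$ is not attacked, $j$ accepts, and synchronization changes no mood. On this event the baseline profile is $\ba^*$, and the set of discontent players loses $j$ and gains no one. Thus $g(z')\ge g(z)/p_j$.
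\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Suppose first that $z\in\cD\cup\cX$. By Lemma~\ref{lem:step},
\[
E_t[V(z')]-V(z)\le2^K\psi(z)-\phi(z)-\epsilon^\gamma g(z).
\]
On $\cX$, the right side is at most $-2^K\psi(z)\le-\epsilon^b$. On $\cD$, by \eqref{eq:gD}, it is at most $2^K\epsilon^b-\alpha^K\epsilon^{\,b-\gamma}\le-\epsilon^b$. Since $b<K<\kappa$, we have $-\epsilon^b\le-q$, which suffices.

Now suppose that $z\in\cO\cup\cB$. With probability $1-q$ nobody experiments, and $z'=z$. Condition on the opposite event. By accuracy all utilities are at most $1-\eta$, so the experimenter of lowest index accepts with probability at most $\epsilon^\eta$. By \eqref{eq:sync}, $z'\in\cD$ except with probability at most $\epsilon^\eta+K\epsilon^\beta$. Since $V\le\epsilon^\gamma$ on $\cD$, the conditional mean of $V(z')$ is at most $\epsilon^\gamma+H(\epsilon^\eta+K\epsilon^\beta)\le1/4$. Therefore
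\[
E_t[V(z')]-V(z)\le q\big(\tfrac14-V(z)\big).
\]
This gives the claim, because $V=0$ on $\cO$ and $V\ge1$ on $\cB$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:success}]
The epochs in $I_\ell$ contain $N=\sum_{i\in I_\ell}\tau_i\ge(\ell/2)^{1+\delta}$ matching rounds. Call such a round \emph{good} if $z\in\cO$ and nobody experiments. In a good round each player $k$ votes for $a^*_k$, so on $F^\ell$ at most $N/2$ rounds are good.

For the $n$th of these rounds, define
\[
\xi_n=\ind{\text{the round is good}}+\frac{V(z)-V(z')}{q}
\]
if its epoch is accurate, using the potential of that epoch, and $\xi_n=1$ otherwise. Then $|\xi_n|\le B:=1+H/q$. Accuracy is decided before the matching phase begins. Hence, by Lemma~\ref{lem:drift}, $\xi_n$ has conditional mean at least $3/4-q\ge2/3$ given the history before its round.

Suppose that $F^\ell$ occurs and that all epochs in $I_\ell$ are accurate. The potential terms telescope within each of the at most $\ell$ phases. Thus, for large $\ell$,
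\[
\sum_{n=1}^N\xi_n\le\frac N2+\frac{\ell H}{q}\le\frac{7N}{12}.
\]
By \eqref{eq:azuma} with $s=1/12$, this has probability at most $e^{-N/(288B^2)}$. Adding the bound of Lemma~\ref{lem:exploration} completes the proof.
\end{proof}

\section{Remarks on the Model}\label{apdx:model}

\subsection{The Assumptions on the Attacks}

It is not enough to bound the unconditional probability of no attack from below, or to require only that it be positive in each round. Either condition allows an adversary that attacks only in matching rounds and, with positive probability, jams every arm in all of them. Then $W=O(\log^{1+\delta}T)$, but on that event the votes do not depend on the means. So the regret bound fails on one of any two instances with different optimal matchings.

Under \eqref{eq:arm} alone, some restriction on $\beta$ is also necessary.

\begin{proposition}
For every $\beta>0$, there are an instance with $K=2$ and $M=3$ and an adversary satisfying \eqref{eq:arm} with $\rho=1/2$, such that $W=O(\log^{1+\delta}T)$ and $R(T)=\Omega(T)$ for every sufficiently small $\epsilon$.
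\end{proposition}

\begin{proof}
Let $\theta=\min\{\beta,1\}/20$, and give the two players the means $[\frac12,\theta,\theta]$ and $[\theta,\frac12+\theta,\frac12]$. The matching $[1,2]$ has value $1+\theta$, the matching $[1,3]$ has value $1$, and every other partial matching has value at most $\frac12+2\theta$. In each matching round, the adversary attacks one of arms $1$ and $2$, chosen by a fair coin. It makes no other attacks.

Repeat Section~\ref{sec:matching} with $[1,3]$ in the role of $\ba^*$, with $\gamma=\theta$, $\eta=\theta/2$ and $b=1+4\theta$, and with $g$ as in case (i). On $\cX$ take $\phi=2^{K+1}\tilde\psi$, where $\tilde\psi(z)=\min\{1,\epsilon^{\,b-6\theta-c(z)}\}$. We have $\sum_kd_k\le b-3\gamma$, and arms $1$ and $3$ are both free with probability $1/2$. So the bounds on $g$ still hold.

Every all-content state costs at least $1-2\theta=b-6\theta$. The proof of Lemma~\ref{lem:step} therefore gives $E_t[\phi(z')]\le2^K\tilde\psi(z)$, and the drift on $\cX$ is again at most $-\epsilon^b$. If $z\in\cD$, both utilities in $y$ are recorded in the current round, in which arm $1$ or arm $2$ is attacked. Then $y\in\cB$ implies $c(y)\ge\frac32-3\theta\ge b$. Since $\tilde\psi\le\epsilon^{-6\theta}\psi$ and $6\theta<\beta$, the same proof gives $E_t[\phi(z')]\le2^K\psi(z)$ on $\cD$.

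Thus Lemmas~\ref{lem:drift} and~\ref{lem:success} hold for $[1,3]$. In expectation, the players pull $[1,3]$ in all but $O(\log^{1+\delta}T)$ rounds, and they lose at least $\theta$ each time.
\end{proof}

\subsection{Two Other Readings of the Model}

\emph{Moods broadcast before the update.} If synchronization tests the moods in $z$ instead of those in $y$, the bound still holds for $\beta\le\gamma/K^2$, under either assumption on the attacks. Use $g$ from case (ii), whose analysis is unchanged, and take $\phi=\epsilon^{\beta/2}\psi$ on $\cX$, so that $\phi\le\psi$ on all states that occur. From $z\in\cD\cup\cX$, we now have $z'\notin\cD$ with probability at most $K\epsilon^\beta$, given any $y$. Hence
\[
E_t[\phi(z')]\le K\epsilon^\beta2^K\psi(z)\le\tfrac12\epsilon^{\beta/2}\psi(z).
\]
The drift on $\cD$ is bounded as before. On $\cX$ it is at most $-\frac12\epsilon^{\,b+\beta/2}\le-q$, since $b+\beta/2<K$. From $\cO\cup\cB$, an experiment leads to $\cD\cup\cX$ except with probability at most $\epsilon^\eta$, and there $V\le\epsilon^{\beta/2}+\epsilon^\gamma$. So Lemma~\ref{lem:drift} holds.

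\emph{Rewards identically equal to one.} If the supports are only contained in $[0,1]$, a mean may equal $1$. For $K<M$, as in \cite{mv}, Theorem~\ref{thm:main} still holds. Take $\eta=\gamma/K$, and replace $q$ by $q'=\epsilon^\kappa/(2M)$ in Lemma~\ref{lem:drift} and in the definition of $\xi_n$. Only $z\in\cO\cup\cB$ needs a new argument. From such a state, simultaneous experiments and transitions into $\cX$ have probability $o(q')$ as $\epsilon\to0$.

From $\cO$, a lone experimenter either collides or forms another matching. Its utility is then at most $1-4\gamma$, so the drift is $o(q')$.

From $\cB$, only transitions into $\cX$ can raise $V$, transitions into $\cO\cup\cD$ lower it by at least $1$, and each particular lone experiment has probability at least $q'$. It therefore suffices to find one experiment that leads to $\cO\cup\cD$ with probability $1-o(1)$. If $K=1$, the player tries $a_1^*$. If two baseline arms differ, one player tries the other's arm. Otherwise, all $K\ge2$ players share one arm, and some matching other than $\ba^*$ avoids it. That matching has estimated value at most $K-4\gamma$, so it contains a pair $(k,m)$ with $\hat\mu_k(m)\le1-4\gamma/K$, and player $k$ tries arm $m$.

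\end{document}
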